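# THE CONSISTENCY THRESHOLD FOR GAUSSIAN MIXTURES WITH SEPARATE MEAN AND VARIANCE STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a linear regression whose errors are drawn independently from a Gaussian mixture with at most $K_1$ distinct means and $K_2$ distinct variances. The means and variances lie in a fixed compact rectangle, the covariates are centered and number at most $n^{1-\gamma}$, and $K_1$ and $K_2$ may grow with $n$. We determine exactly when the mixing distribution can be estimated uniformly consistently in Wasserstein distance. For $K_1\ge3$, this is possible if and only if $K_2\min(K_1,K_2)=o(\log n)$, and the same condition governs the distribution of the means alone and that of the variances alone. For $K_1\le2$, no condition on $K_2$ is needed. For general $k$-component location–scale mixtures on the rectangle, the condition is $k=o(\log n)$. When $K_1K_2\ge\log n$ and $(\log\log n)^4\le K_2\le\sqrt{\log n}$, the minimax rate is $K_2/\sqrt{\log n}$ for the variances and its square root for the means.

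**Key words and phrases:** Heat equation, location–scale mixture, minimax rate, number of components, Wasserstein distance.

## 1. Introduction

A Gaussian mixture describes two kinds of heterogeneity. Differences among the means indicate subgroups, whereas differences among the variances account for unequal precision and heavy tails. In practice neither number of distinct values is known, and both are allowed to increase with the sample size. It is therefore important to know how fast they may increase before the data no longer distinguish the two kinds.

Much of the theory concerns a given number $k$ of components. Finite Gaussian mixtures are identifiable (Teicher (1963)), and Chen (1995) and Heinrich and Kahn (2018) obtain optimal rates for strongly identifiable families. Ho and Nguyen (2016) relate the rates for location–scale Gaussian mixtures to a polynomial system, whose order is determined by Zhang and Zhang (2026). Two recent preprints (arXiv:2612.46005 and arXiv:2612.49006) study minimax rates for finite mixtures with unequal covariances. Moitra and Valiant (2010) show that recovering individual components can require a sample size exponential in $k$.

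For the mixing distribution as a whole, a large $k$ need not be an obstacle. With bounded means and a common known variance, it is estimable at the rate $\log\log n/\log n$ for every $k$ (Wu and Yang (2020)). Matias (2002) studies a single unknown variance. In contrast, infinite location–scale mixtures are not identifiable (Teicher (1960)), and Nguyen and Nguyen (2026) analyze this failure through the heat operator. To our knowledge, the boundary between these two situations has not been located.

Fan and Yin (2024) suggest the parametrization in which we find it. Extending the subgroup regression of Ma and Huang (2017), they count the $K_1$ distinct means and the $K_2$ distinct precisions separately. Their error bound allows both counts to grow polynomially in $n$, and suggests that precisions are the more expensive. However, it concerns an oracle that knows the group memberships, which they show to be one local minimizer of a penalized likelihood. This leaves open what can be learned from the data alone.

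We answer this question for parameters in a fixed compact rectangle, without separation or balance conditions. With three or more means, uniformly consistent estimation is possible exactly when
$$K_2\min(K_1,K_2)=o(\log n).$$
Thus $o(\sqrt{\log n})$ variances can be combined with arbitrarily many means, whereas three means can be combined with only $o(\log n)$ variances. Two means can be combined with arbitrarily many variances. We also obtain the minimax rate up to constants when $K_1\ge3$, $K_1K_2\ge\log n$, and $K_2\ge(\log\log n)^4$.

The proofs draw on several known ideas. Kalai, Moitra and Valiant (2010) use the heat equation to count the zeros of a difference of mixture densities; we count sign changes along the variance axis instead. The duality between moment matching and polynomial approximation follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2020). The identity behind our lower bound is the series construction of Tychonoff (1935), familiar in control theory (Martin, Rosier and Rouchon (2014)). The new steps are two inequalities that split a mixture at a variance level, and a sampling inequality for heat polynomials on a $K_1\times K_2$ grid.

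Section 2 introduces the model. Section 3 defines the estimator and gives the inequality underlying its analysis. Section 4 states the statistical results, and Section 5 discusses their limits. All proofs are in the Supplementary Material, which follows Section 5.

## 2. Gaussian Mixture with Separate Structures

Let $\phi(\cdot\,;v)$ be the $N(0,v)$ density, and let $Z$ denote a standard normal variable. We observe
$$y_i=\boldsymbol\beta^\top\boldsymbol x_i+\epsilon_i,\qquad \epsilon_i=\mu_i+\sqrt{v_i}\,Z_i,\qquad i=1,\dots,n,$$
where $\boldsymbol\beta\in\mathbb R^p$. The pairs $(\mu_i,v_i)$ are independent draws from a mixing distribution $G$, and the $Z_i$ are standard normal, independent of each other and of the pairs. Write $F_G$ and $f_G$ for the distribution function and density of $\epsilon_i$. Write $G^{(1)}$ and $G^{(2)}$ for the marginal distributions of $\mu_i$ and $v_i$. We impose two conditions throughout.

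(C1) $G$ is supported on $\Theta=[-M,M]\times[a,b]$, where $M>0$ and $0<a<b$ are fixed.

(C2) The covariates are nonrandom, $\sum_i\boldsymbol x_i=\boldsymbol 0$, and $p\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1]$.

Under (C1), replacing variances by precisions changes only constants. Centering in (C2) separates $\boldsymbol\beta$ from the overall mean. The case $p=0$ is the ordinary mixture model.

For $K_1,K_2\in\{1,2,\dots,\infty\}$, let $\mathcal G(K_1,K_2)$ contain the distributions on $\Theta$ for which $G^{(m)}$ has at most $K_m$ support points, $m=1,2$. The value $\infty$ means no restriction. The Wasserstein distance is $W(G,G')=\sup\int f\,d(G-G')$, where the supremum is over $1$-Lipschitz functions. Define the minimax risk
$$R_n=\inf_{\widetilde G}\ \sup_{\boldsymbol\beta,\ G\in\mathcal G(K_1,K_2)}E\,W(\widetilde G,G),$$
and define $R_n^{(1)}$ and $R_n^{(2)}$ in the same way for the two marginals. Clearly $R_n^{(m)}\le R_n$.

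Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(M,a,b,\gamma)$ and may change from line to line.

## 3. The Minimum Distance Estimator

Let $\widehat F$ be the empirical distribution function of the residuals from the least squares regression of $y_i$ on $\boldsymbol x_i$, without an intercept. In the spirit of Deely and Kruse (1968), take
$$\widehat G\in\mathop{\rm argmin}_{G\in\mathcal G(K_1,K_2)}\|\widehat F-F_G\|_1, \tag{3.1}$$
where $\|\cdot\|_1$ is the $L_1(\mathbb R)$ norm. A minimizer exists because the class is compact under $W$ and $\|F_G-F_{G'}\|_1\le CW(G,G')$.

The fitted error distribution converges at a polynomial rate. The difficulty is to pass from error distributions to mixing distributions. Let $G$ and $G'$ be supported on $\Theta$, with all their variances in a finite set $V$. Put $\nu=G-G'$ and $J=[a-1,b+1]$, and define
$$u(x,s)=\int_{v>s}\phi(x-\mu;v-s)\,d\nu(\mu,v),\qquad e(s)=\int(1+|x|)\,|u(x,s)|\,dx .$$
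The function $u(\cdot,s)$ keeps the components with variance above $s$ and reduces each of their variances by $s$. Two lemmas lead to the main inequality.

**Lemma 1.** *Let $0<T\le1/2$. Suppose that every open interval of length $T$ in $J$ contains a point $s\notin V$ with $e(s)\le CT^2$. Then $W(G^{(2)},G'^{(2)})\le C'T$ and $W(G,G')\le C'\sqrt T$, where $C'$ depends only on $C$ and $\Theta$.*

**Lemma 2.** *If $\nu$ consists of at most $k$ atoms and $|x|>M$, then $s\mapsto u(x,s)$ has at most $2k$ sign changes on $\mathbb R$.*

**Theorem 1.** *Suppose that $V$ has at most $K$ elements, and that $\nu$ is supported on at most $k$ points, where $1\le k\le\infty$. If $\|F_G-F_{G'}\|_1\le e^{-\ell}$ with $\ell\ge1$, then*
$$W(G^{(2)},G'^{(2)})+W(G,G')^2\le C\min\left\{\frac K{\sqrt\ell},\ e^{-c\ell/k}+\frac K\ell\right\}.$$

Both bounds come from showing that, if two mixtures nearly agree, their parts above a gap in $V$ nearly agree as well. In general, a gap of order $\ell^{-1/2}$ suffices. When there are few atoms, Lemma 2 allows us to use gaps of order $\ell^{-1}$.

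## 4. Asymptotic Properties

### 4.1. Minimax rates

Let $A_n=(\log n)/(K_1K_2)$, and define
$$\overline r_n=\min\left\{1,\ \frac{K_2}{\sqrt{\log n}},\ e^{-cA_n}+\frac{K_2}{\log n}\right\},\qquad 
\underline r_n=e^{-CA_n}\min\left\{1,\frac{K_2}{\sqrt{\log n}}\right\}.$$

**Theorem 2.** *Under* (C1) *and* (C2)*, the following hold for all $n\ge n_0(M,a,b,\gamma)$.*

*(1) For all $K_1$ and $K_2$, we have $R_n^{(2)}\le C\overline r_n$ and $R_n\le C\overline r_n^{1/2}$. The estimator* (3.1) *satisfies both bounds.*

*(2) If $K_1\ge3$ and $K_2\ge(\log\log n)^4$, then $R_n^{(2)}\ge c\,\underline r_n$ and $R_n^{(1)}\ge c\,\underline r_n^{1/2}$, even when $\boldsymbol\beta$ is known.*

*(3) If, in addition to the conditions in (2), $K_1K_2\ge\log n$, then*
$$R_n^{(2)}\asymp\min\left\{1,\frac{K_2}{\sqrt{\log n}}\right\},\qquad R_n\asymp R_n^{(1)}\asymp\min\left\{1,\frac{K_2^{1/2}}{(\log n)^{1/4}}\right\}.$$

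In the range of part (3), the rate does not involve $K_1$. Restricting the means to about $(\log n)/K_2$ values gives no improvement over leaving their distribution arbitrary.

**Remark 1.** The rate in (3) is attainable without knowing $K_1$ or $K_2$. Among all $G$ on $\Theta$ with $\|\widehat F-F_G\|_1\le n^{-\gamma/4}/2$, choose one with the fewest distinct variances. The true $G$ is a candidate with probability $1-O(n^{-\gamma/4})$, and then Theorem 1 applies with $K=2K_2$ and $k=\infty$.

**Remark 2.** Some lower limit on $K_2$ is needed in (2). For $K_2=1$ and any $K_1$, we show in Section S2 that $R_n^{(2)}\le C\log\log n/\log n$.

### 4.2. The consistency threshold

The restriction $K_1\ge3$ also reflects a real change in the problem.

**Theorem 3.** *The map $G\mapsto F_G$ is one-to-one on $\mathcal G(2,\infty)$. Under* (C1) *and* (C2)*, $R_n\to0$ for this class.*

Theorems 2 and 3 together give our main result. Define
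$$d(K_1,K_2)=\begin{cases}0,&K_1\le2,\\ K_2\min(K_1,K_2),&K_1\ge3.\end{cases}$$

**Theorem 4.** *Assume* (C1) *and* (C2)*, and let $K_1$ and $K_2$ depend on $n$ arbitrarily. The following are equivalent:*

*(1) $R_n\to0$;*

*(2) $R_n^{(1)}\to0$;*

*(3) $R_n^{(2)}\to0$;*

*(4) $d(K_1,K_2)=o(\log n)$.*

Hence neither structure remains uniformly estimable once the other is lost. Theorem 4 also confirms, for unknown memberships, the asymmetry between means and precisions suggested by Fan and Yin (2024). The admissible growth of $K_2$ is, however, at most logarithmic as soon as $K_1\ge3$.

**Corollary 1.** *Under* (C1) *and* (C2)*, the minimax Wasserstein risk over all mixing distributions with at most $k=k_n$ atoms tends to zero if and only if $k=o(\log n)$.*

The same order governs the selection of the number of subgroups, even if they are well separated. Let $\mathcal S(\Delta,w,K_2)$ contain the $G\in\mathcal G(\infty,K_2)$ whose distinct means are at least $\Delta$ apart and each have probability at least $w$.

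**Corollary 2.** *Assume* (C1) *and* (C2)*, and fix $\Delta\in(0,M]$.*

*(1) For every $w\in(0,1]$ there is $\kappa>0$ such that, if $K_2\le\kappa\log n$, some estimator equals the number of distinct means with probability tending to one, uniformly over $\mathcal S(\Delta,w,K_2)$.*

*(2) For every $\kappa>0$ there is $w>0$ such that, if $K_2\ge\kappa\log n$, the class contains, for large $n$, a distribution with the single mean $0$ and a distribution with the three means $-\Delta,0,\Delta$, for which the two error probabilities of any test sum to $1-o(1)$.*

## 5. Discussion

We have characterized the growth of the numbers of means and variances under which a location–scale mixture on a compact rectangle remains uniformly estimable. Corollary 2 has a practical reading. If order $\log n$ variances are allowed in order to model the shape of the errors, there are populations with three subgroups that cannot be distinguished from a population with one.

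Several questions remain open. The consistency threshold is determined for all sequences $(K_1,K_2)$, but the rate is determined only in the range of Theorem 2(3). In particular, our upper bound does not recover the polynomial rates available for fixed $K_1$ and $K_2$, and Theorem 3 gives no rate. We do not claim that (3.1) can be computed efficiently, or that pairwise fusion attains the threshold. Finally, Lemma 2 is one-dimensional, so multivariate mixtures need a different argument.

## Supplementary Material

We use the Remez inequality (Borwein and Erdélyi (1995, Sec. 5.1)) in the following form. If $P$ is a polynomial of degree at most $m$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|P|\le(4|I|/|E|)^m\sup_E|P|. \tag{S.1}$$
A monic polynomial of degree $m$ satisfies $\sup_I|P|\ge(|I|/4)^m$. Hence (S.1) also shows that the subset of $I$ on which such a polynomial has modulus below $(\theta/4)^m$ has measure at most $\theta$.

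### S1. Proofs for Section 3

**Proof of Lemma 1.** Choose points $s_0<\dots<s_m$ as in the hypothesis, with $s_0<a$, $s_m>b$, $s_j-s_{j-1}\le2T$, and $m\le C/T$. Let $f$ be $1$-Lipschitz on $\mathbb R^2$ with $f(0,0)=0$. For $v\ge s_{j-1}$, put
$$f_j(\mu,v)=Ef\big(\mu+\sqrt{v-s_{j-1}}\,Z,\ s_{j-1}\big).$$
On the slab $\{s_{j-1}<v<s_j\}$ we have $|f-f_j|\le C\sqrt T$. If $f$ depends only on $v$, then $|f-f_j|\le2T$ there. The convolution property of Gaussian densities gives
$$\int_{s_{j-1}<v<s_j}f_j\,d\nu=\int f(x,s_{j-1})u(x,s_{j-1})\,dx-\int f_j(x,s_j)u(x,s_j)\,dx .$$
The right side has modulus at most $C\{e(s_{j-1})+e(s_j)\}\le CT^2$. Sum over $j$, and use that $\nu$ has total variation at most $2$. ∎

**Proof of Lemma 2.** We first consider a discrete analogue. Start from the zero function on $\mathbb Z$. At each step, convolve with the kernel $(1/4,1/2,1/4)$. Then possibly add sources, where a source adds the same amount at two sites $\pm y$ with $y\ge1$. This produces even functions $w_m$. Consider the list
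$$w_0(0),\dots,w_{m-1}(0),\ w_m(0),w_m(1),w_m(2),\dots$$

Inserting the average of two neighboring entries between them does not increase the number of sign changes, and neither does deleting entries. We may therefore replace the entries after $w_m(0)$ by $h_j=\{w_m(j)+w_m(j+1)\}/2$, $j\ge0$. We may then replace these by $h_0,(h_0+h_1)/2,(h_1+h_2)/2,\dots$, which by evenness are the convolved values at $0,1,2,\dots$. A source alters one entry, and so adds at most two sign changes. With $k$ sources, the sequence $w_m(0)$ thus has at most $2k$ sign changes.

Now represent an atom of $\nu$ at $(\mu,v)$ by a source of the same weight, placed at the sites $\pm\lceil N|x-\mu|\rceil$ at step $\lceil2N^2(b+1-v)\rceil$. By the local central limit theorem, as $N\to\infty$,
$$Nw_{\lceil2N^2(b+1-s)\rceil}(0)\to2u(x,s),\qquad s<b+1,\ s\notin V .$$
Any finite pattern of strict signs of the limit is inherited for large $N$. Since $u(x,\cdot)$ is continuous and vanishes for $s\ge b$, the lemma follows. ∎

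**Proof of Theorem 1.** Define the entire function
$$\Phi(t)=\int e^{\mu t+vt^2/2}\,d\nu=-t\int e^{tx}(F_G-F_{G'})(x)\,dx .$$
Since $|F_G-F_{G'}|(x)\le Ce^{-cx^2}$, the Cauchy–Schwarz inequality gives
$$|\Phi(t)|\le Ce^{-\ell/2+C|t|^2},\qquad t\in\mathbb C. \tag{S.2}$$
We verify the hypothesis of Lemma 1 for two choices of $T$. We may assume that $\ell$ exceeds a large constant and that $T$ is below a small constant, because otherwise the corresponding bound is trivial.

*First bound.* By (S.2), we can choose $R=c\sqrt\ell$ such that $|e^{-st^2/2}\Phi(t)|\le e^{-R^2}$ for $|t|\le R$ and $s\in J$. Put $\delta=3\pi(M+1)/R\le1$ and $T=4K\delta$. Every interval of length $T$ in $J$ contains a point $s$ at distance at least $\delta$ from $V$. For this $s$, let
$$\Psi(t)=\int e^{tx}u(x,s)\,dx=\int_{v>s}e^{\mu t+(v-s)t^2/2}d\nu=e^{-st^2/2}\Phi(t)-\int_{v<s}e^{\mu t+(v-s)t^2/2}d\nu .$$
For $t=Re^{i\theta}$, use the integral over $v>s$ if $\cos2\theta\le0$, and the last expression otherwise. In both cases,
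$$|\Psi(Re^{i\theta})|\le3\exp(MR-\delta R^2|\cos2\theta|/2).$$
The function $\log|\Psi|$ is subharmonic. The Poisson kernel of the disc is at least $1/3$ for $|t|\le R/2$, and $|\cos2\theta|$ has average $2/\pi$. Therefore
$$|\Psi(t)|\le3\exp\{MR-\delta R^2/(3\pi)\}=3e^{-R},\qquad |t|\le R/2 .$$
For real $\xi$ with $|\xi|\ge R/2$, we have $|\Psi(i\xi)|\le2e^{-\delta\xi^2/2}\le2e^{-2|\xi|}$. Plancherel's identity now gives $\|u(\cdot,s)\|_2^2\le Ce^{-R}$. Consequently,
$$e(s)\le\left\{\int\frac{|u|}{1+|x|}\,dx\right\}^{1/2}\left\{\int(1+|x|)^3|u|\,dx\right\}^{1/2}\le C\|u(\cdot,s)\|_2^{1/2}\le Ce^{-R/4}\le CT^2 .$$
Lemma 1 yields the bound $CK/\sqrt\ell$.

*Second bound.* Let $k<\infty$, and put $T=e^{-\ell/(C_2k)}+C_3K/\ell$ for large constants $C_2$ and $C_3$.

*Step 1: $u$ is usually very small outside the range of the means.* Fix $x$ with $|x|\ge M+1$. For $\operatorname{Re}z>0$,
$$\int_{\mathbb R}u(x,s)e^{zs}\,ds=\frac{e^{-|x|\sqrt{2z}}}{\sqrt{2z}}\,\Phi\big(\operatorname{sign}(x)\sqrt{2z}\big).$$
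Apply (S.2) and Cauchy's estimate on the disc $|z-2k|\le k$. Since $j!\,k^{-j}\le4^k$ for $j\le2k$, we obtain
$$\left|\int s^ju(x,s)e^{2ks}\,ds\right|\le e^{-\ell/2+Ck},\qquad0\le j\le2k .$$
By Lemma 2, there is a polynomial $q(s)=\pm\prod_i(s-\zeta_i)/(1+|\zeta_i|)$, with at most $2k$ real roots $\zeta_i$, such that $q(s)u(x,s)\ge0$ for all $s$. The absolute values of its coefficients sum to at most one. Hence
$$\int_J|q(s)u(x,s)|\,ds\le e^{-\ell/2+Ck}.$$
The factors of $q$ with large $|\zeta_i|$ are bounded below on $J$ by a constant, and the other factors have bounded denominators. By the consequence of (S.1), $|q|\ge(cT^3)^{2k}$ on $J$ outside a set of measure $T^3$. Since $\ell\ge C_2k\log(1/T)$, Markov's inequality gives, for large $C_2$,
$$\big|\{s\in J:|u(x,s)|>e^{-\ell/4}\}\big|\le2T^3. \tag{S.3}$$

*Step 2: choice of $s$.* Let $B_s=\{x:|x|\ge M+1,\ |u(x,s)|>e^{-\ell/4}\}$ and $\delta=T/(4K)$. In an interval of length $T$ in $J$, the points at distance at least $\delta$ from $V$ have measure at least $T/2$. By (S.3) and Fubini's theorem, one such point $s$ satisfies
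$$\int_{B_s}(1+|x|)^{-2}dx\le8T^2. \tag{S.4}$$
For $|x|\ge M+1$ we have $|u(x,s)|\le Ce^{-cx^2}$, uniformly in $s\in J$. This range of $x$ therefore contributes at most $CT^2+Ce^{-\ell/8}$ to $e(s)$.

*Step 3: continuation to the interior.* Let $D=M+2$. Since $T$ is small, (S.4) implies that $|u(\cdot,s)|\le e^{-\ell/4}$ on a subset of $[M+1,D]$ of measure at least $1/2$. Moreover, $u(\cdot,s)$ is entire, with $|u(z,s)|\le\delta^{-1/2}e^{|z|^2/(2\delta)}$. By Cauchy's estimate on $|z|=32D^2$, its Taylor polynomial of degree $m$ approximates it on $[-D,D]$ within $e^{C/\delta}(32D)^{-m}$. Applying (S.1) to this polynomial gives
$$\sup_{|x|\le D}|u(x,s)|\le(16D)^me^{-\ell/4}+2^{1-m}e^{C/\delta}.$$
Take $m=\lfloor\ell/\{8\log(16D)\}\rfloor$. Because $1/\delta\le4\ell/C_3$, the right side is at most $Ce^{-c\ell}$ for large $C_3$. As $T\ge1/\ell$, we conclude that $e(s)\le CT^2$, and Lemma 1 applies. ∎

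### S2. Proofs of the upper bounds

**Proof of Theorem 2(1).** Let $\boldsymbol\Pi$ be the projection onto the column space of the design. The residual vector is $\boldsymbol\epsilon-\boldsymbol\Pi\boldsymbol\epsilon$. By centering, $E\|\boldsymbol\Pi\boldsymbol\epsilon\|_2^2\le p\operatorname{var}(\epsilon_1)$. Thus
$$E\|\widehat F-F_G\|_1\le n^{-1/2}\int\sqrt{F_G(1-F_G)}+C\sqrt{p/n}\le Cn^{-\gamma/2}.$$
By the definition of $\widehat G$ and Markov's inequality,
$$P\big(\|F_{\widehat G}-F_G\|_1>n^{-\gamma/4}\big)\le Cn^{-\gamma/4}. \tag{S.5}$$
Off this event, apply Theorem 1 with $K=2K_2$, $k=2K_1K_2$, and $\ell=(\gamma/4)\log n$. The event itself contributes negligibly, since the loss is bounded and $\overline r_n\ge1/\log n$. The case $K_2=\infty$ is trivial. ∎

**Proof of Remark 2.** Suppose that $G$ has the single variance $v$ and $G'$ has the single variance $v+\delta$, with $\delta\ge0$. The derivative of order $2m$ of $e^{-vt^2/2}\Phi(t)$ at zero is $E_G\mu^{2m}-E_{G'}(\mu+\sqrt\delta Z)^{2m}$. By (S.2) on the unit circle,
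$$\delta^m(2m-1)!!\le M^{2m}+C(2m)!\,e^{-\ell/2}.$$
Taking $m=\lfloor c\ell/\log\ell\rfloor$ gives $\delta\le C\log\ell/\ell$. Now use (S.5). ∎

**Proof of Theorem 3.** Suppose $F_G=F_{G'}$, and let $S$ be the set of means used by either mixture. Equality of the characteristic functions gives
$$\sum_{\mu\in S}e^{i\mu\xi}g_\mu(\xi)=0,\qquad g_\mu(\xi)=\int_{\{\mu\}\times[a,b]}e^{-v\xi^2/2}\,d(G-G').$$
Each $g_\mu$ is real and continuous. It is strictly positive if only $G$ uses $\mu$, and strictly negative if only $G'$ does.

Suppose $|S|\le2$. Divide by one of the exponentials and take imaginary parts. This shows that every $g_\mu$ vanishes, and uniqueness of Laplace transforms gives $G=G'$.

Suppose $|S|=3$. Write $S=\{\mu_0,\mu_0+d_1,\mu_0+d_2\}$, with functions $g_0,g_1,g_2$, where the last two means are not shared. Then $g_1\sin(d_1\xi)+g_2\sin(d_2\xi)=0$. Comparing zeros gives $d_2=-d_1$, and hence $g_1=g_2$. These two means therefore belong to the same mixture, which cannot also use $\mu_0$. So $g_0$ has no zeros, contradicting $g_0=-2g_1\cos(d_1\xi)$.

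Suppose $|S|=4$, so that no mean is shared. Order the means as $\mu_1<\dots<\mu_4$. Put $t_i=(\mu_i-\mu_1)/(\mu_4-\mu_1)$ and $\xi_j=j\pi/(\mu_4-\mu_1)$. Then
$$g_{\mu_2}(\xi_j)\sin(j\pi t_2)+g_{\mu_3}(\xi_j)\sin(j\pi t_3)=0,\qquad j\ge1 .$$
The case $j=1$ shows that $g_{\mu_2}$ and $g_{\mu_3}$ have opposite signs. For every $j$, the two sines therefore have the same strict sign or both vanish. Let $j$ be the first index with $\lfloor jt_3\rfloor>\lfloor jt_2\rfloor=m$. Then $\lfloor jt_3\rfloor=m+1$, so both sines vanish, and $jt_2=m$, $jt_3=m+1$. This gives $(j-1)t_2<m<(j-1)t_3$, contradicting the choice of $j$.

The map is thus continuous and one-to-one on a compact set, so its inverse is uniformly continuous. Together with (S.5), this gives $R_n\to0$. ∎

### S3. Proof of the lower bound

Define the heat polynomials $H_j$ by $e^{\mu t+vt^2/2}=\sum_jH_j(\mu,v)t^j/j!$, and let $\mathcal H_N$ be the span of $H_0,\dots,H_{2N}$. This space is invariant under translations and under the scalings $(\mu,v)\mapsto(\sqrt h\mu,hv)$. Each $U\in\mathcal H_N$ has degree at most $N$ in $v$ and satisfies $\partial_\mu^2U=2\partial_vU$. Hence
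$$\frac{U(\mu_0+x,v)+U(\mu_0-x,v)}2=\sum_{r\ge0}\frac{2^rx^{2r}}{(2r)!}\,\partial_v^rU(\mu_0,v). \tag{S.6}$$

Every interval supports a smooth probability density $\psi$ with $\sup|\psi^{(r)}|\le C_\psi^{r+1}(r!)^{3/2}$ for all $r$ (Hörmander (1990, Thm. 1.3.5)). For $\Delta>0$, the series $\chi=\sum_r(-2\Delta^2)^r\psi^{(r)}/(2r)!$ then converges uniformly. Integration by parts in (S.6) gives, for every $N$ and every $U\in\mathcal H_N$,
$$\int\frac{U(\Delta,v)+U(-\Delta,v)}2\,\psi(v)\,dv=\int U(0,v)\chi(v)\,dv. \tag{S.7}$$
This identity involves three means and a continuum of variances. Lemma S1 transfers it to a finite grid. Write $f_1(\mu,v)=|\mu|$ and $f_2(\mu,v)=v$.

**Lemma S1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that*
$$N\ge C_0,\qquad K_1\ge3,\qquad K_1K_2\ge C_0N,\qquad K_2\ge C_0(\log N)^3.$$
*For each $\alpha\in\{1,2\}$, there are probability measures $G_\pm$ on a grid of size at most $K_1\times K_2$ in $[-C_0,C_0]\times[-3,3]$ that agree on $\mathcal H_N$ and satisfy*
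$$\int f_\alpha\,d(G_+-G_-)\ge c\min(1,K_2/\sqrt N)^{\alpha/2}.$$

**Proof.** All constants in this proof are absolute, and we may take $K_1$ and $K_2$ finite. Put $\Lambda=\log N$ and $h=\min\{1,K_2/(24\sqrt N)\}$. We choose a large constant $B$ first, and $C_0$ afterwards.

*Step 1: a weighted derivative bound.* Let $q(y)=(|y|-h)_+^2/|y|$, with $q(0)=0$, and put
$$Q(v)=3\log\{1+(|v|-1)_+^2\}+\Lambda^{-1}q(\tanh v).$$
The function $Q$ is nonnegative and $4$-Lipschitz, and vanishes on $[-h,h]$. Since $|\tanh v|\ge|v|/3$ on $[-2,2]$,
$$Q(v)\ge|v|/(12\Lambda),\qquad6h\le|v|\le2. \tag{S.8}$$
Using $|q'|\le1$ and $|q''|\le2/h$, we also have
$$Q(v+t)+Q(v-t)-2Q(v)\le C\min\{t^2,\log(2+|t|)\}+C\Lambda^{-1}\min\{t^2/h,|t|,1\}.$$
The integral of the right side against $t^{-2}dt$ is at most $C$, because $\log(1/h)\le\Lambda$. The Poisson integral of $Q$ at $v+iy$ is therefore at most $Q(v)+C|y|$.

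Let $P\ne0$ be a polynomial of degree at most $N$, and put $S=\sup_v|P(v)|e^{-NQ(v)}$. In each half-plane, $\log|P|$ is bounded by the Poisson integral of its boundary values. Thus $|P(z)|\le Se^{NQ(v)+CN|z-v|}$ for all real $v$ and complex $z$. Cauchy's estimate on a circle of radius $r/N$ gives
$$|P^{(r)}(v)|\le(C_1N)^rSe^{NQ(v)},\qquad r\ge1. \tag{S.9}$$

The supremum $S$ is attained in $[-2,2]$. Indeed, $|P|\le Se^{N/\Lambda}$ on $[-1,1]$. For $|v|\ge2$, Chebyshev's growth bound then gives $|P(v)|\le S(2|v|e^{1/\Lambda})^N$, whereas $e^{Q(v)}\ge4|v|$.

*Step 2: quadrature rules.* Let $z_i$ and $w_i$ be the nodes and weights of the $m$-point Gauss rule for $N(0,1)$. The rule is symmetric, has positive weights, and is exact through degree $2m-1$. It satisfies $|z_i|\le2\sqrt m$ and $\sum_iw_i|z_i|^{2\alpha}\le3$.

Let ${\rm He}_j$ be the monic Hermite polynomials. For $\kappa\ge1/2$, define
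$$\lambda_i=w_i\sum_{0\le2r<m}\frac{(\kappa-1)^r}{2^rr!}{\rm He}_{2r}(z_i).$$
Since $E\,{\rm He}_{2r}(\sqrt\kappa Z)=(\kappa-1)^r(2r)!/(2^rr!)$, orthogonality gives
$$\sum_i\lambda_iz_i^j=E(\sqrt\kappa Z)^j,\qquad0\le j<m. \tag{S.10}$$
It also gives $D^2:=\sum_i\lambda_i^2/w_i\le\sum_{2r<m}(\kappa-1)^{2r}$. By the Cauchy–Schwarz inequality and $|\kappa-1|\le\kappa$,
$$\sum_i|\lambda_i|\le D,\qquad\sum_i|\lambda_i||z_i|^\alpha\le2D,\qquad D\le2(2\kappa)^{m/2}. \tag{S.11}$$
If $\kappa\le1$, then in fact $D\le2$.

*Step 3: the grid.* Put $\delta_1=K_1/(12BN)$ and $\delta_0=\min(N^{-1/2},\delta_1)$. Call $\delta$ admissible if $\delta=2^j\delta_0\le\delta_1$ for an integer $j\ge0$.

For $6h<|v|\le2$, let $\delta(v)$ be the largest admissible number not exceeding $|v|/(36B\Lambda^2)$. If there is none, or if $|v|\le6h$, let $\delta(v)=\delta_0$. The variance coordinates of the grid are the numbers
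$$v'=\delta(v)\{\lfloor v/\delta(v)\rfloor-1\},\qquad|v|\le2 .$$
They lie in $[-3,3]$ and satisfy $\delta(v)\le v-v'<2\delta(v)$.

To count them, note that the range $|v|\le6h$ contributes at most $12h/\delta_0+2$ values. The largest admissible spacing contributes at most $8/\delta_1+2$. Outside the range $|v|\le6h$, any other spacing $\delta$ is used only for $|v|\le72B\Lambda^2\delta$, and at most $C\Lambda$ spacings are used. For large $C_0$, we have $K_2\delta_1\ge24$, and hence $h/\delta_0\le K_2/24$. The total is then at most
$$K_2/2+CB(N/K_1+\Lambda^3)\le K_2 .$$

For each spacing $\delta$ in use, set
$$m=\lceil BN\delta\rceil,\qquad\sigma^2=2\min\{\delta,(B+1)/m\}.$$
The mean coordinates of the grid are all the numbers $\mu_0+\sigma z_i$, where $\mu_0\in\{0,\pm\sqrt h\}$ and the $z_i$ are the $m$-point Gauss nodes. They have modulus at most $1+2\sqrt{2(B+1)}\le C_0$.

If $\delta_0=\delta_1$, there are at most $3\lceil K_1/12\rceil\le K_1$ of them. Otherwise $\delta_0=N^{-1/2}$, so that $m\le2BN\delta$. Summing over the dyadic spacings then bounds their number by $12BN\delta_1=K_1$.

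*Step 4: a sampling inequality.* Suppose that $U\in\mathcal H_N$ and $|U-f_\alpha|\le\eta$ on the grid. We claim that
$$|U-f_\alpha|\le C(\eta+\delta_0^{\alpha/2})\quad\text{on }\{0,\pm\sqrt h\}\times[-h,h]. \tag{S.12}$$
Fix $\mu_0\in\{0,\pm\sqrt h\}$. Put $\widetilde U=U-|\mu_0|$ if $\alpha=1$, and $\widetilde U=U-v-(\mu-\mu_0)^2$ if $\alpha=2$. Then $\widetilde U\in\mathcal H_N$, and $|\widetilde U|\le\eta+|\mu-\mu_0|^\alpha$ on the grid. Moreover, $P=\widetilde U(\mu_0,\cdot)$ coincides with $(U-f_\alpha)(\mu_0,\cdot)$.

Assume $P\neq0$, and let $v\in[-2,2]$ attain the supremum $S$ of Step 1. Take $\delta=\delta(v)$, with the associated $v'$, $m$, and $\sigma$. Use Step 2 with $\kappa=(v-v')/\sigma^2$, which lies in $[1/2,N]$. Taylor's formula and (S.6) give
$$P(v)=\sum_r\frac{(v-v')^r}{r!}P^{(r)}(v'),\qquad
\sum_i\lambda_i\widetilde U(\mu_0+\sigma z_i,v')=\sum_r\frac{2^r\sum_i\lambda_i(\sigma z_i)^{2r}}{(2r)!}P^{(r)}(v').$$
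By (S.10), the terms with $2r<m$ agree. For $2r\ge m$, (S.11) gives
$$\Big|\sum_i\lambda_i(\sigma z_i)^{2r}\Big|\le D(8m\delta/\kappa)^r\le2(16m\delta)^r .$$
For these $r$ we also have $N\delta\le2r/B$, and so $NQ(v')\le NQ(v)+16r/B$. By (S.9) and $j!\ge(j/e)^j$, the $r$th term of either series has modulus at most $(C/B)^rSe^{NQ(v)}$, where $C$ does not depend on $B$.

Fix $B$ so large that these terms together sum to at most $Se^{NQ(v)}/2$. Since $|P(v)|=Se^{NQ(v)}$, it follows from (S.11) that
$$S\le2De^{-NQ(v)}(\eta+2\sigma^\alpha).$$
If $\delta=\delta_0$, then $\delta m\le B+1$. Hence $\sigma^2=2\delta_0$, $\kappa\le1$, and $D\le2$. If $\delta>\delta_0$, then $\delta_0=N^{-1/2}$, and (S.8) and (S.11) give
$$NQ(v)\ge3BN\delta\Lambda,\qquad D\le2e^{2BN\delta\Lambda}.$$
In this case $De^{-NQ(v)}\le2/N=2\delta_0^2$, and $\sigma\le1$. In both cases $S\le C(\eta+\delta_0^{\alpha/2})$. This proves (S.12), because $Q=0$ on $[-h,h]$.

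*Step 5: duality.* Take $\Delta=1$ in (S.7), with a fixed $\psi$ supported in $[-1,1]$. The difference of the two sides defines a finite signed measure $\nu_0$ that annihilates $\mathcal H_N$. It satisfies $\int|\mu|\,d\nu_0=1$. Since $\mu^2+v\in\mathcal H_N$, it also satisfies $\int v\,d\nu_0=-1$.

Integrate $U-f_\alpha$ against the image of $\nu_0$ under $(\mu,v)\mapsto(\sqrt h\mu,hv)$. By (S.12),
$$h^{\alpha/2}\le C(\eta+\delta_0^{\alpha/2}).$$
Now $\delta_0/h\le\max(N^{-1/2},24/K_2)$, so $\eta\ge ch^{\alpha/2}$ for large $C_0$.

Thus the distance from $f_\alpha$ to $\mathcal H_N$, in the maximum norm on the grid, is at least $ch^{\alpha/2}$. By finite-dimensional duality, some signed measure $\nu$ on the grid has total variation one, annihilates $\mathcal H_N$, and satisfies $\int f_\alpha\,d\nu\ge ch^{\alpha/2}$. Its total mass is zero, so $G_\pm=2\nu_\pm$ are the required probability measures. ∎

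**Lemma S2.** *Let $v_0=(a+b)/2$ and $0<T\le v_0/(2e^3)$. Suppose that $G$ and $G'$ are supported on $\{\mu^2\le TN,\ |v-v_0|\le T\}$ and agree on $\mathcal H_N$. Then $\|f_G-f_{G'}\|_1\le2(e^3T/v_0)^N$.*

**Proof.** For $j>2N$, Cauchy's estimate on $|t|=\sqrt{j/T}$ gives $H_j(\mu,v-v_0)^2/j!\le(e^3T)^j$ on the support. All variances are below $2v_0$, so the function $(f_G-f_{G'})/\phi(\cdot\,;v_0)$ is square integrable under $N(0,v_0)$. Its Hermite expansion yields
$$\|f_G-f_{G'}\|_1^2\le\sum_{j>2N}\frac{\{\int H_j(\mu,v-v_0)\,d(G-G')\}^2}{j!\,v_0^j}\le4\sum_{j>2N}\Big(\frac{e^3T}{v_0}\Big)^j\le4\Big(\frac{e^3T}{v_0}\Big)^{2N}.\qquad∎$$

**Proof of Theorem 2(2) and (3).** Take $N=\lfloor\min(K_1K_2/C_0,\log n)\rfloor$. Since $K_2\ge(\log\log n)^4$, Lemma S1 applies for large $n$. Map its measures by
$$(\mu,v)\mapsto(\sqrt{T_0}\,\mu,\ v_0+T_0v),\qquad T_0=c_0n^{-1/N}.$$
For a small constant $c_0$, the images lie in $\mathcal G(K_1,K_2)$. Lemma S2, with $T=C_0^2T_0$, bounds the total variation distance between the two laws of the sample, with $\boldsymbol\beta=\boldsymbol0$, by $n(CT_0)^N=(Cc_0)^N\le1/2$.

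The $\alpha$th marginals of the images are at Wasserstein distance at least
$$c\{T_0\min(1,K_2/\sqrt N)\}^{\alpha/2}.$$
Since $N\le\log n$ and $(\log n)/N\le C(1+A_n)$, this is at least $c\,\underline r_n^{\alpha/2}$. Le Cam's two-point inequality gives (2). Under the additional condition in (3), we have $A_n\le1$, and the bounds in (1) and (2) match. ∎

### S4. Proofs of Theorem 4 and the corollaries

**Proof of Theorem 4.** Suppose that (4) holds. Along the indices with $K_1\le2$, Theorem 3 gives $R_n\to0$. Along those with $K_1\ge\max(3,K_2)$, we have $K_2/\sqrt{\log n}\to0$. Along the remaining indices, $A_n\to\infty$ and $K_2/\log n\to0$. In the last two cases $\overline r_n\to0$. This proves (1), which implies (2) and (3).

If (4) fails, there are $\kappa>0$ and a subsequence along which $K_1\ge3$, $K_2^2\ge\kappa\log n$, and $K_1K_2\ge\kappa\log n$. Theorem 2(2) then applies, and $\underline r_n$ is bounded away from zero. Hence (2) and (3) both fail. ∎

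**Proof of Corollary 1.** For sufficiency, minimize (3.1) over the distributions with at most $k$ atoms. Then use (S.5) and Theorem 1, with at most $2k$ atoms and $2k$ variances. For necessity, suppose $k\ge\kappa\log n$ along a subsequence. The class then contains $\mathcal G(3,\lfloor k/3\rfloor)$, to which Theorem 2(2) applies. ∎

**Proof of Corollary 2.** For (1), minimize (3.1) over the compact class $\mathcal S(\Delta,w,K_2)$, whose members have at most $1/w$ means. If two members have different numbers of means, the one with more has a mean at distance at least $\Delta/2$ from every mean of the other. Their Wasserstein distance is thus at least $w\Delta/2$. By (S.5) and Theorem 1, with probability tending to one uniformly,
$$W(\widehat G,G)^2\le C(e^{-cw/\kappa}+\kappa).$$
The right side is below $(w\Delta/2)^2$ for small $\kappa$.

For (2), let $N=\lfloor(\kappa/2)\log n\rfloor$. Fix $T\le\min\{(b-a)/2,\,v_0/(2e^3)\}$ so small that $n(e^3T/v_0)^N\to0$. In (S.7), take $\psi$ supported in $[v_0-T,v_0+T]$, and let $\chi_\pm$ be the positive and negative parts of $\chi$. Put $z=\int(\chi_++\psi)$, and define
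$$G_0=z^{-1}\delta_0\otimes(\chi_++\psi),\qquad G_1=z^{-1}\Big\{\delta_0\otimes(\chi_-+\psi)+\tfrac12(\delta_\Delta+\delta_{-\Delta})\otimes\psi\Big\},$$
where $\delta_\mu$ now denotes a point mass. By (S.7), these are probability measures that agree on $\mathcal H_N$.

Replace each of the three measures $\chi_++\psi$, $\chi_-+\psi$, and $\psi$ by its $N$-point Gauss rule. This preserves positivity, the supporting interval, and all integrals over $\mathcal H_N$. The resulting distributions have at most $2N\le K_2$ variances, and each of their means has probability at least $w=1/(2z)$. For large $n$ we have $\Delta^2\le TN$. Lemma S2 then shows that the total variation distance between the two laws of the sample tends to zero. ∎
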